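\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\ketbra}[1]{\vert #1\rangle\langle #1\vert}
\newcommand{\Ccat}{C_{\mathrm{cat}}}
\newcommand{\Ckey}{C_{\mathrm{key}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\mincut}{mincut}
\DeclareMathOperator{\In}{In}

\begin{document}
\sloppy

\title{\Large\textbf{The Cat-State Capacity of Quantum Networks with Relays\\ Is Undecidable for Three Users}}
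\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three users and any finite number of relays are joined by noiseless quantum channels of integer capacities. Classical communication is free, and the users want to share cat (GHZ) states. It is proved that no algorithm decides whether the best asymptotic rate equals the minimum cut. The same holds for conference keys. In contrast, the rate is given by a finite formula if there are two users, if there are no relays, or if the channels are classical.

The proof converts a classical $k$-pair network coding instance into a three-user quantum network and a target rate. The target is achievable if the instance has asymptotically linear solutions in characteristic two. It is achievable, by any adaptive quantum protocol, only if the instance satisfies the entropic outer bound. Together with a recent undecidability theorem for information inequalities, this also gives one fixed graph whose capacity, as a function of the edge capacities, has no semialgebraic formula with rational coefficients.
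\end{abstract}

\section{Introduction}

Let $G$ be a network whose edges are noiseless quantum channels of integer capacities. Some nodes are \emph{users} and the others are \emph{relays}. No entanglement is shared in advance, and classical messages cost nothing. The task is to give the users as many cat states $\ket{0\cdots0}+\ket{1\cdots1}$ as possible per use of the network. This is the quantum form of multi-casting, and the best asymptotic rate is called the \emph{cat-state capacity}.

Classical multi-casting is a solved problem. In a directed network the rate is given by the min-cut max-flow theorem of network coding~\cite{ACLY}, and in an undirected network by a linear program~\cite{LL}. Kobayashi, Le~Gall, Nishimura, and R\"otteler~\cite{KLNR} showed how to turn a linear multi-cast code into cat states, which they then used to teleport to targets named afterwards. The classical rate is therefore a lower bound on the cat-state capacity. What is the quantum theorem that gives the capacity itself?

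Two cases are known. With two users the capacity is the minimum cut~\cite{Pir}. Without relays it is the fractional spanning-tree packing number~\cite{Sun,IRT}. One would expect a common generalization, since the input is only a weighted graph and all users want the same thing.

This paper shows that no effective exact formula exists. For networks with three users and arbitrarily many relays, \emph{it is undecidable whether the cat-state capacity equals the minimum cut} (Theorem~\ref{th:undecidable}). This holds for the usual asymptotic capacity, with vanishing error and unrestricted interaction. It also holds for the conference key capacity.

The reason is that three-user quantum multi-casting contains the classical $k$-pair problem, which is the hard case of network coding (Theorem~\ref{th:reduction}). The argument has five steps.
(i)~A $k$-pair instance is rewritten as a graph with red and blue edges. Relays called \emph{markers} are placed on these edges, and each marker is linked to two of the three users.
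(ii)~A linear solution of the instance gives a state whose Bell labels on the red edges determine those on the blue edges, and conversely. If the markers copy these labels coherently to the users, cat states are produced at the minimum-cut rate.
(iii)~Conversely, from any protocol approaching that rate we extract one classical random variable per marker, with entropies constrained by the cuts of the network. This is the main step, because a general protocol is adaptive and need not contain such variables.
(iv)~These entropies yield an entropic solution of the instance.
(v)~Instances with asymptotically linear solutions cannot be told algorithmically from instances with no entropic solution.

The protocol in step~(ii) needs no classical communication, while step~(iii) allows any amount of it. The result concerns the exact value of the capacity. It does not exclude an algorithm that approximates the capacity.

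\paragraph{Related work}
Leung, Oppenheim, and Winter~\cite{LOW} defined a related quantum multi-cast task and asked whether classical coding is optimal for it. B\"auml, Azuma, Kato, and Elkouss~\cite{BAKE} bounded the rates for several users by linear programs. If every edge is first turned into a classical key, the conference key capacity is a linear program even with relays, by the theorem of Csisz\'ar and Narayan~\cite{CN}. Neumann, Kampermann, Bru{\ss}, and Trushechkin~\cite{NKBT} proved a partition bound for protocols that measure before communicating. The strongest previous results are the exact capacities without relays, due to Sun~\cite{Sun} and to Ishihara, Roga, and Takeoka~\cite{IRT}; see also Shekhar and Elkouss~\cite{SE}. Our step~(iii) starts, as Sun's converse does, by comparing a protocol with its run on maximally mixed inputs. The end of step~(ii) is the coherent omniscience argument used, for example, by Salek and Winter~\cite{SW}. Its use of commuting Pauli operators is related to distributed dense coding~\cite{Nsum}.

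On the classical side, undecidability of network coding and of entropic representability is due to Li~\cite{Li} and to K\"uhne and Yashfe~\cite{KY}. Yashfe~\cite{Y} proved it for limits of entropy functions. Step~(v) is a variant of the results of~\cite{KY,Y}; we prove it in the form needed here. The hub used in step~(i) resembles the reduction of network coding to index coding~\cite{EEL}. The new part is steps (i)--(iv), which carry this hardness into a problem whose classical version is a linear program.

\section{Preliminaries}

\subsection{Quantum Networks}

A \emph{quantum network} is a finite undirected graph with positive integer edge capacities and three users, numbered $1,2,3$. By teleportation, $n$ uses of an edge of capacity $c$ are equivalent to $nc$ EPR pairs. A \emph{protocol} starts from these pairs and has finitely many rounds. In each round one node applies an instrument to its finite-dimensional registers and announces one of finitely many outcomes. Logarithms are binary.

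\begin{definition}
The \emph{cat-state capacity} $\Ccat(G)$ is the supremum of $\lim\frac1n\log D$ over sequences of protocols with $n\to\infty$ uses whose output has fidelity tending to one with $D^{-1/2}\sum_{k=1}^D\ket{k,k,k}$. The \emph{conference key capacity} $\Ckey(G)$ is defined in the same way, with the following requirement. The users output $K_1,K_2,K_3\in\{1,\dots,D\}$. Together with the transcript, these must have vanishing total variation distance from three equal uniform values independent of the transcript.
\end{definition}

The suprema are attained, by a diagonal argument. Let $\mincut(G)$ be the least capacity of a cut with users on both sides. Measuring a cat state gives a key, and a key is bounded by the entanglement across a cut~\cite{Pir,BAKE}. Hence
\[
\Ccat(G)\le\Ckey(G)\le\mincut(G).
\]
All three quantities are homogeneous in the edge capacities, which extends them to rational capacities.

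Let $\F$ be a field of order $q=2^b$. On a register with basis $\F^c$ define $X(a)\ket{u}=\ket{u+a}$ and $Z(a')\ket u=(-1)^{\mathrm{Tr}(a'\cdot u)}\ket u$, where $\mathrm{Tr}$ is the trace to $\F_2$. The \emph{Bell state} with label $x=(a,a')\in\F^{2c}$ is
\[
\ket{\Phi_x}=q^{-c/2}\sum_u X(a)Z(a')\ket u\otimes\ket u .
\]
These states form an orthonormal basis. Applying $X(a)Z(a')$ to either half adds $(a,a')$ to the label, up to a sign. We also use the swapping identity
\begin{equation}\label{eq:swap}
\ket{\Phi_x}_{12}\ket{\Phi_0}_{34}=q^{-c}\sum_{x'+x''=x}\pm\ket{\Phi_{x'}}_{13}\ket{\Phi_{x''}}_{24}.
\end{equation}

\subsection{Conventions on Classical Network Coding}

A \emph{polymatroid} is a monotone submodular set function $g$ with $g(\emptyset)=0$. Write $g(A\mid B)=g(A\cup B)-g(B)$, and say that $B$ \emph{determines} $A$ if this is zero. For numbers $c_p$ write $c(A)=\sum_{p\in A}c_p$. A polymatroid is \emph{almost entropic} if it is a limit of entropy functions $A\mapsto H(X_A)$ of finite random variables. Such polymatroids form a closed convex cone. We use three facts about an almost entropic $g$ on a ground set $E$.
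\begin{description}
\item[Conditioning] $g(\,\cdot\mid B)$ is almost entropic~\cite[Lemma~1]{MC}.
\item[Tightening] $g^{\mathrm{ti}}(A)=g(A)-\sum_{p\in A}g(p\mid E\setminus\{p\})$ is almost entropic~\cite[Theorem~1]{MC}.
\item[Copying] If $E=A\sqcup B$, then $g$ has an almost entropic extension to $A\sqcup B\sqcup B'$ in which $A\cup B'$ is a copy of $A\cup B$ and $g(B'\mid A\cup B)=g(B'\mid A)$; see~\cite[Lemma~16]{Y}.
\end{description}

A classical $k$-pair problem will be described by the symbols that occur in it.

\begin{definition}
An \emph{instance} $\I$ has a finite set $P$ of \emph{variables} and a nonempty proper subset $S$ of \emph{messages}. Each $p\in P$ has a positive integer \emph{size} $c_p$ and a nonempty set $\In(p)\subseteq P\setminus\{p\}$ of \emph{inputs}. The input relation among non-messages is acyclic, and $c(\In(p))\ge c_p$ for $p\in S$.

An \emph{entropic solution} is an almost entropic $g$ on $P$ with $g(S)=c(S)$, and with $g(p)\le c_p$ and $g(p\mid\In(p))=0$ for all $p$.

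A \emph{linear solution} over a finite field $\F$ of characteristic two consists of linear maps $L_p\colon\F^{c(S)}\to\F^{c_p}$. For messages they are the coordinate projections, and every $L_p$ is a linear function of $(L_{p'})_{p'\in\In(p)}$. The instance is \emph{asymptotically linearly solvable} if, for each $\varepsilon>0$, it has a linear solution with modified integer sizes $c'$ satisfying $bc_p\le c'_p\le(1+\varepsilon)bc_p$ for some positive integer $b$.
\end{definition}

For an acyclic $k$-pair network, the non-messages are the edges. The inputs of an edge are the symbols available at its tail, and the inputs of a message are those available at its target. Existence of an entropic solution is the usual entropic outer bound.

\section{Distributing Cat States through Networks}

\subsection{The Network}

Given an instance $\I$, first form a graph $\Gamma$ whose edges $e$ have sizes $c_e$. It has two \emph{ordinary} vertices $p$ and $p^\circ$ for each $p\in P$, and one more vertex $*$, the \emph{hub}.
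\begin{description}
\item[Arcs] There is an arc $p'\to p^\circ$ of size $c_{p'}$ for each $p'\in\In(p)$, and an arc $p^\circ\to p$ of size $c_p$. The latter is a \emph{return arc} if $p\in S$.
\item[Spokes] For an ordinary vertex $v$, let $m_v$ be the total size of the arcs entering it. A spoke $Y_v$ of size $m_v$ joins $v$ to the hub.
\item[Colors] The return arcs, and the spokes $Y_v$ with $v\notin S$, are red. All other arcs and spokes are blue.
\end{description}
Let $m$ be the sum of $m_v$ over the ordinary vertices. Each color has total size $m$. Without the return arcs, the arcs form an acyclic digraph whose sources are the messages. Put $m_*=c(S)$, and let $d_v$ be the total size of the edges at $v$. For ordinary $v$, the number $d_v-2m_v$ is the total size of the arcs leaving $v$. For the hub it is $m-2c(S)>0$.

The quantum network $G(\I)$ is built as follows.
\begin{itemize}
\item Every vertex $v$ of $\Gamma$ is a relay. One more relay $o$ is joined to each $v$ with capacity $d_v-2m_v$. Edges of capacity zero are omitted.
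\item Each red edge $e$ is subdivided by two relays, called \emph{twins}, one in a set $M_1$ and one in a set $M_2$. Each blue edge $e$ is subdivided by one relay, in a set $M_3$. All segments of $e$ have capacity $c_e$. The members of $M=M_1\cup M_2\cup M_3$ are the \emph{markers}.
\item A marker $v$ on $e$ has weight $w_v=2c_e$. If $v\in M_i$, it is joined with capacity $w_v$ to each of the two users other than~$i$.
\end{itemize}
Thus $w(M_i)=2m$, and the edges at each user have total capacity
\[
R=4m .
\]
In particular $\mincut(G(\I))\le R$. All edge capacities, and $R$, are linear forms in the sizes $c_p$.

\subsection{From Linear Codes to Cat States}

\begin{lemma}\label{lem:protocol}
If $\I$ has a linear solution, then for some $b\ge1$, exactly $bR$ perfect cat states of qubits can be produced with $b$ uses of $G(\I)$. No classical communication is needed when the edges are used as channels.
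\end{lemma}

\begin{proof}
\emph{A classical code.}
Give each vertex $v$ of $\Gamma$ a vector $y_v\in\F^{m_v}$. For ordinary $v$, regard it as a list of symbols on the entering arcs. Let $L_{p^\circ}=(L_{p'})_{p'\in\In(p)}$. For an arc $e=(u\to v)$, let $T_{v,e}$ be the projection of $y_v$ onto its $e$-part. Let $T_{u,e}$ be the identity if $u\in P$, and the map computing $L_p$ from its inputs if $u=p^\circ$. Then
\begin{equation}\label{eq:consistent}
T_{u,e}L_u=T_{v,e}L_v .
\end{equation}
For the spoke $e=Y_v$ put $T_{v,e}=I$ and $T_{*,e}=L_v$.

Let $\C$ be the set of words whose entry on each edge $e=\{u,v\}$ is $T_{u,e}y_u+T_{v,e}y_v$, for some $y$. By~\eqref{eq:consistent}, the choice $y_v=L_vy_*$ gives the zero word. So we may take $y_*=0$. The spokes then display the vectors $y_v$, and $\dim\C=m$. The red entries give $y_v$ for $v\notin S$, and then, through the return arcs, for $v\in S$. The blue entries give $y_v$ for $v\in S$, and then the others in topological order. Hence the projection of $\C$ onto either color is a bijection onto $\F^m$.

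\emph{Commuting operators.}
We choose invertible $c_e\times c_e$ matrices $\theta_e$ such that
\begin{equation}\label{eq:isotropic}
\sum_{e\ni v}T_{v,e}^{\top}\theta_eT_{v,e}=0\qquad\text{for every vertex $v$ of $\Gamma$.}
\end{equation}
On an arc take $\theta_e=\lambda_eI$. On the spoke $Y_v$ take $\sum_e\lambda_eT_{v,e}^\top T_{v,e}$, summed over the arcs at $v$. Since the characteristic is two, \eqref{eq:isotropic} holds at ordinary vertices. It holds at the hub because, by~\eqref{eq:consistent}, each arc contributes the same term twice. The determinant of the matrix on $Y_v$ is a nonzero polynomial in $\lambda$: it equals one if $\lambda$ is one on the arcs entering $v$ and zero elsewhere. After extending $\F$ if necessary, all $\theta_e$ can therefore be made invertible. Write $|\F|=q=2^b$.

Assign to each edge $e$ two registers with basis $\F^{c_e}$, one for each end. On the registers belonging to $v$ consider the operators
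\[
\bigotimes_{e\ni v}X(T_{v,e}y)\,Z(\theta_eT_{v,e}y'),\qquad y,y'\in\F^{m_v}.
\]
By~\eqref{eq:isotropic} they form a commutative group. The map $y\mapsto(T_{v,e}y)_e$ is injective, as the spokes show. So the group has order $q^{2m_v}$ and all its elements other than the identity are traceless. Each joint eigenspace thus has dimension $q^{d_v-2m_v}$.

Choose one eigenspace at each vertex so that $\bigotimes_e\ket{\Phi_0}$ has a nonzero projection onto their tensor product. Let $\ket\Psi$ be this projection, normalized. The projector is a linear combination of products of group elements, so the Bell labels occurring in $\ket\Psi$ lie in $\C'=\C\times\theta\C$. These products act transitively on $\C'$ and fix $\ket\Psi$ up to sign. Hence all labels in $\C'$ occur with the same modulus. Since $\theta$ is invertible on each edge, $\C'$ projects bijectively onto the labels of either color.

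\emph{The protocol.}
The relay $o$ prepares $\ket\Psi$. It sends to each $v$ its registers, compressed to $d_v-2m_v$ symbols. The relay $v$ decompresses them and sends each register to the adjacent marker. On each red edge one twin prepares $\ket{\Phi_0}$ and sends half of it to the other. Every marker now holds two registers. It applies the isometry $\ket{\Phi_x}\mapsto\ket x\ket x$ and sends one copy to each of its two users. A symbol is $b$ qubits, so $b$ uses of the network suffice.

Let $x_i\in\F^{2m}$ list the labels at $M_i$. By~\eqref{eq:swap}, the users hold
\[
q^{-2m}\sum_{(x_1+x_2,\,x_3)\in\C'}\pm\ket{x_2,x_3}\ket{x_1,x_3}\ket{x_1,x_2}.
\]
Any two of $x_1,x_2,x_3$ are free and determine the third. So each user can relabel its basis by $(x_1,x_2)$, and one user can remove the signs. This leaves a cat state of dimension $q^{4m}=2^{bR}$.
\end{proof}

\subsection{From Protocols to Classical Variables}

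In this subsection assume $\Ckey(G(\I))=R$, and fix protocols with errors $\varepsilon\to0$ and $\log D=nR+o(n)$. The network is fixed while $n\to\infty$.

For a marker $v\notin M_i$, let $\sfA_{v,i}$ be the register in which user $i$ receives its EPR pairs with $v$. Its dimension is $N_v=2^{nw_v}$. Let $\sfA_v$ consist of the two such registers of $v$. The whole input of user $i$ is $\bigotimes_{v\notin M_i}\sfA_{v,i}$, of dimension $N=2^{nR}$. The first lemma removes the interaction.

\begin{lemma}\label{lem:branch}
There are a unit vector $\ket\psi$, obtained from the initial EPR pairs by applying one linear operator at each relay, and vectors $e_{i,1},\dots,e_{i,D}$ in the input space of each user $i$, such that
\[
\sum_k\ketbra{e_{i,k}}\le I,
\qquad
\sum_k\bigl\|\langle e_{1,k},e_{2,k},e_{3,k}\ket\psi\bigr\|\ge2^{-o(n)}\sqrt D .
\]
The norms are taken in the final registers of the relays.
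\end{lemma}

\begin{proof}
Let every node keep the environments of its operations. Each transcript $f$ then corresponds to a tensor product of one operator per node. We may assume that the keys are read by projective measurements.

Let $\Pr(f)$ be the probability of $f$. Let $\Pr'(f)$ be its probability when the inputs of the users are replaced by maximally mixed states independent of everything else. The transcripts with $\Pr'(f)>2\Pr(f)$ have total probability less than $1/2$. So we can fix a possible transcript with $\Pr'(f)\le2\Pr(f)$ whose conditional key distribution is within $2\varepsilon$ of the ideal one.

Let $\ket\psi$ be the normalized result of applying only the operators of the relays. Rescale the operator $V_i$ of user $i$ so that $\tr V_i^\dagger V_i=N$. Then
\[
\|(V_1\otimes V_2\otimes V_3)\ket\psi\|^2=\Pr(f)/{\Pr}'(f)\ge1/2 .
\]
Let $\ket\chi$ be this vector, normalized. Let $\Pi_{i,k}$ be the key projectors, put $\ket{\chi_k}=(\Pi_{1,k}\otimes\Pi_{2,k}\otimes\Pi_{3,k})\ket\chi$, and put $\ket\Omega=D^{-1/2}\sum_k\ket{\chi_k}/\|\chi_k\|$, omitting zero terms. Then
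\[
\langle\Omega\ket\chi\ge\sum_k\min\{\|\chi_k\|^2,1/D\}\ge1-2\varepsilon .
\]
The reduced operator of $\ket\Omega$ on any one user is block diagonal in $k$, with blocks of trace at most $1/D$. It is therefore at most $I/D$.

Let $Q_i$ project onto the eigenvalues of $V_iV_i^\dagger$ above $100N/D$. Its rank is at most $D/100$, so $\|Q_i\ket\Omega\|\le1/10$. For large $n$ this gives $|\bra\Omega\bigotimes_i(I-Q_i)\ket\chi|\ge1/2$. The operator $V'_i=\sqrt{D/(100N)}\,(I-Q_i)V_i$ is a contraction. Hence $E_{i,k}=V_i'^\dagger\Pi_{i,k}V'_i$ satisfies $\sum_kE_{i,k}\le I$, and
\begin{equation}\label{eq:sum}
\sum_k\bra\psi E_{1,k}\otimes E_{2,k}\otimes E_{3,k}\ket\psi^{1/2}\ge\eta_0\sqrt D,
\qquad \eta_0=\Bigl(\frac{D}{200N}\Bigr)^{3/2}=2^{-o(n)} .
\end{equation}

It remains to pass to rank one. Put $\tau=(\eta_0/12)^2$. For one user at a time, delete from all $E_{i,k}$ the eigenvalues below $\tau$. The deleted parts contribute at most $\tau$ to the sum of the expectations in~\eqref{eq:sum}. By Cauchy--Schwarz, the left side of~\eqref{eq:sum} drops by at most $\sqrt{D\tau}$ per user. Now $\sum_k\operatorname{rank}E_{i,k}\le N/\tau$, so at most $D\tau$ indices $k$ have $\operatorname{rank}E_{i,k}>N/(D\tau^2)$. Discarding these indices costs at most $\sqrt{D\tau}$ per user again. At least $\eta_0\sqrt D/2$ remains, and all remaining ranks are at most $2^{o(n)}$. For each remaining $k$, expand the three operators into rank-one terms and keep the triple with the largest expectation. These are the $\ketbra{e_{i,k}}$. For discarded $k$ take $e_{i,k}=0$.
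\end{proof}

For $U\subseteq M$, consider the sets $W$ of relays with $W\cap M=U$. Let $\cut(U)$ be the least total capacity of the edges from such a set $W$ to the other relays. Edges to users are not counted.

\begin{lemma}\label{lem:classical}
There is an almost entropic polymatroid $h$ on $M$ such that, for all $v\in M$, $i\in\{1,2,3\}$, and $U\subseteq M$,
\[
h(v)=w_v,\qquad h(M\setminus M_i)=h(M)=R,\qquad h(U)+h(M\setminus U)-h(M)\le\cut(U).
\]
\end{lemma}

\begin{proof}
Take $\ket\psi$ and $e_{i,k}$ from Lemma~\ref{lem:branch}, and let $\sfB_v$ be the final register of relay $v$. Let $W$ attain $\cut(U)$. Separate the registers $\sfA_v$ $(v\in U)$ and $\sfB_v$ $(v\in W)$ from all others. Local operators do not increase Schmidt rank, so $\ket\psi$ has Schmidt rank at most $2^{n\cut(U)}$ across this division. Likewise, the edges from a marker $v$ to relays have total capacity $w_v$. So $\ket\psi$ has Schmidt rank at most $N_v$ between $\sfA_v\sfB_v$ and the rest.

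For suitable unit vectors $r_k$ on the relays, the vector
\[
\ket\Xi=D^{-1/2}\sum_k\ket{e_{1,k},e_{2,k},e_{3,k}}\ket{r_k}
\]
satisfies $\langle\Xi\ket\psi\ge\eta$, where $\eta=2^{-o(n)}$.

\emph{A separable operator at each marker.}
Let the marker $v$ be linked to users $i$ and $j$. Let $\alpha_{v,i,k}$ be the reduced operator of $\ketbra{e_{i,k}}$ on $\sfA_{v,i}$. Its trace is at most one, and $\sum_k\alpha_{v,i,k}\le(N/N_v)I$. Define on $\sfA_v$
\[
\Theta_v=\frac{N_v}{N}\sum_k\alpha_{v,i,k}\otimes\alpha_{v,j,k}.
\]
Both partial traces of $\Theta_v$ are at most $I$. The vectors of the third user are the images of orthonormal vectors under a contraction. Tracing that user out of $\ketbra\Xi$ therefore gives at most $D^{-1}\sum_k\ketbra{e_{i,k},e_{j,k},r_k}$. It follows that the reduced operator of $\ket\Xi$ on $\sfA_v\sfB_v$ is at most $\frac{N}{DN_v}\Theta_v\otimes I$.

Put $\sigma=\frac DN\bigl(\frac{\eta}{2|M|}\bigr)^2$, and let $Q_v$ project onto the eigenvalues of $\Theta_v$ below $\sigma$. The reduced operator of $Q_v\ket\Xi$ on $\sfA_v\sfB_v$ has norm at most $\sigma N/(DN_v)$. So $Q_v\ket\Xi$ has overlap at most $\sqrt{\sigma N/D}=\eta/(2|M|)$ with every vector of norm at most one and Schmidt rank at most $N_v$ across this division. Order the markers and apply this to the vectors $\prod_{u<v}(I-Q_u)\ket\psi$. Telescoping gives $|\bra\Xi\prod_v(I-Q_v)\ket\psi|\ge\eta/2$. Define
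\[
\ket\phi=\prod_{v\in M}\sigma\Theta_v^{-1}(I-Q_v)\ket\psi ,
\]
where each inverse is taken on the range of $I-Q_v$. This vector has norm at most one and obeys the same Schmidt rank bounds as $\ket\psi$. Moreover,
\begin{equation}\label{eq:overlap}
\Bigl|\bra\phi\bigotimes_v\Theta_v\ket\Xi\Bigr|\ge\sigma^{|M|}\eta/2=2^{-o(n)}.
\end{equation}

\emph{The random variables.}
Since $\Theta_v$ is separable, it is a finite sum
\[
\Theta_v=\sum_{x_v}p_v(x_v)\,\ketbra{a_{v,i}(x_v)}\otimes\ketbra{a_{v,j}(x_v)}
\]
with unit vectors and positive weights. The bound on the partial traces says that
\begin{equation}\label{eq:povm}
\sum_{x_v}p_v(x_v)\ketbra{a_{v,i}(x_v)}\le I,
\end{equation}
and similarly for $j$. In particular $\Theta_v\le I$ and $\sum_{x_v}p_v(x_v)\le N_v$. For $x=(x_v)_{v\in M}$ put $p(x)=\prod_vp_v(x_v)$ and $a_i(x)=\bigotimes_{v\notin M_i}a_{v,i}(x_v)$. Define
\[
b_0(x)=\bigl\|\langle a_1(x),a_2(x),a_3(x)\ket\phi\bigr\|^2,\qquad
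b_i(k,x)=|\langle a_i(x)\ket{e_{i,k}}|^2\quad(i=1,2,3).
\]
Expanding~\eqref{eq:overlap} and taking absolute values gives
\[
\zeta:=\sum_{k,x}p(x)\sqrt{b_0b_1b_2b_3/D}\ \ge\ 2^{-o(n)} .
\]
Let $(K,X)$ be distributed proportionally to the terms of this sum.

\emph{Their entropies.}
Put $\ell_i=-\Ex\log b_i$ and $\ell=\ell_1+\ell_2+\ell_3\ge0$. Define the weighted entropy
\[
\widetilde H(X_U)=H(X_U)+\sum_{v\in U}\Ex\log p_v(X_v),
\]
and define $\widetilde H(X_U\mid K)$ by adding the same term to $H(X_U\mid K)$. Gibbs' inequality states that $-\Ex\log\nu(Y)\ge H(Y)$ whenever $\nu\ge0$ has total mass at most one. It gives
\begin{equation}\label{eq:gibbs}
\ell_0\ge\widetilde H(X),\qquad
\ell_i\ge H(K\mid X_{M\setminus M_i}),\qquad
\ell_i\ge\widetilde H(X_U\mid K)\quad(U\subseteq M\setminus M_i).
\end{equation}
For the first bound use $\sum_xp(x)b_0(x)=\bra\phi\bigotimes_v\Theta_v\ket\phi\le1$. For the second use $\sum_kb_i(k,x)\le1$. For the third, bound $b_i$ by the squared norm of the partial inner product of $e_{i,k}$ with $\bigotimes_{v\in U}a_{v,i}(x_v)$, and use~\eqref{eq:povm}.

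Every marker lies in exactly two of the sets $M\setminus M_i$. So Shearer's inequality and~\eqref{eq:gibbs} give $\widetilde H(X\mid K)\le\ell/2$. Also $H(K\mid X)\le\ell/3$. By the definition of the distribution,
\[
2\bigl(H(K,X)+\Ex\log p(X)\bigr)=\ell_0+\ell+\log D+2\log\zeta .
\]
Expand $H(K,X)$ by the chain rule, once in each order. This yields
\[
\bigl[\ell_0-\widetilde H(X)\bigr]+\bigl[\log D-H(K)\bigr]+\bigl[\ell-\widetilde H(X\mid K)-H(K\mid X)\bigr]=-2\log\zeta\le o(n).
\]
The first two brackets are nonnegative and the third is at least $\ell/6$. Hence each bracket is $o(n)$, and so are $\ell$ and $|\widetilde H(X\mid K)|$. By~\eqref{eq:gibbs}, $\widetilde H(X_v\mid K)\le\ell$ for each $v$. Subadditivity, applied to $U$ and to its complement, now gives $|\widetilde H(X_U\mid K)|=o(n)$ for all $U$. Thus $\widetilde H(X_U)=I(K;X_U)+o(n)$, and along a subsequence the limits
\[
h(U)=\lim\frac{\widetilde H(X_U)}n=\lim\frac{I(K;X_U)}n
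\]
exist.

\emph{The properties of $h$.}
We have $H(K)=nR+o(n)$ and $H(K\mid X_{M\setminus M_i})=o(n)$, so $h(M\setminus M_i)=h(M)=R$. Gibbs' inequality gives $\widetilde H(X_v)\le\log N_v$, so $h(v)\le w_v$. Equality follows by subadditivity, since $w(M\setminus M_i)=R$.

Removing one marker from $M$ does not lower $h$, so $h^{\mathrm{ti}}=h$. Tightening is linear and sends additive set functions to zero. Hence $h=\lim\widetilde H^{\mathrm{ti}}/n=\lim H^{\mathrm{ti}}/n$, which is almost entropic.

Finally fix $U$, and write $\ket\phi=\sum_js_j\ket j\ket j$ across the corresponding division, with at most $2^{n\cut(U)}$ terms. Let $\Sigma=\operatorname{diag}(s_j)$, so that $(\tr\Sigma)^2\le2^{n\cut(U)}$. For positive operators $E,E'$ on the two sides, compressed to the Schmidt bases,
\[
\bra\phi E\otimes E'\ket\phi=\tr\bigl(\Sigma^{1/2}E\Sigma^{1/2}\cdot\Sigma^{1/2}E'^{\top}\Sigma^{1/2}\bigr)\le\tr(\Sigma E)\tr(\Sigma E').
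\]
The number $p(x)b_0(x)$ has this form. Here $E$ depends on $x_U$, $E'$ depends on $x_{M\setminus U}$, and each family sums to at most $I$. So $p(x)b_0(x)\le2^{n\cut(U)}\nu(x_U)\nu'(x_{M\setminus U})$, where $\nu$ and $\nu'$ have mass at most one. Therefore
\[
H(X_U)+H(X_{M\setminus U})-n\cut(U)\le-\Ex\log(pb_0)=H(X)+\bigl[\ell_0-\widetilde H(X)\bigr]=H(X)+o(n).
\]
The weight terms cancel when $H$ is replaced by $\widetilde H$. This proves the last claim.
\end{proof}

\subsection{From Classical Variables to Network Codes}

\begin{lemma}\label{lem:decode}
If a polymatroid $h$ as in Lemma~\ref{lem:classical} exists, then $\I$ has an entropic solution.
\end{lemma}

\begin{proof}
\emph{One constraint for each vertex.}
Consider the dual polymatroid $\rho(U)=w(U)+h(M\setminus U)-h(M)$. It satisfies $\rho(v)=w_v$ and $\rho(M_1)=\rho(M)=2m$. If $h(U)=w(U)$, then $\rho(U)\le\cut(U)$.

The twins on a red edge $e$ lie in $M\setminus M_3$, on whose subsets $h=w$. Their cut is at most $2c_e$, which is the $\rho$-value of either twin. So the twins determine each other in $\rho$.

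For a vertex $v$ of $\Gamma$, let $U_v$ be the set of markers adjacent to $v$. Its complement contains a twin from every red edge, so $\rho(M\setminus U_v)=2m$. This is equivalent to $h(U_v)=w(U_v)=2d_v$. The set $W=\{v\}\cup U_v$ then shows that
\[
\rho(U_v)\le\cut(U_v)\le(d_v-2m_v)+d_v .
\]
Replace the markers of $M_1$ in $U_v$ by their twins. The resulting set $U'_v$ has the same $\rho$-value, so $h(U'_v\mid M\setminus U'_v)\ge2m_v$.

Identify $M_2\cup M_3$ with the edges of $\Gamma$, and put $f=\frac12h(\,\cdot\mid M_1)$. This polymatroid is almost entropic and $f(e)\le c_e$. The red edges, the blue edges, and all edges each have value $m$. In particular $f(J)=c(J)$ if $J$ has only one color. Let $O_v$ be the set of edges not incident with $v$. We have shown that
\begin{equation}\label{eq:vertex}
f(O_v)\le m-m_v\qquad\text{for every vertex $v$, including the hub.}
\end{equation}

\emph{The spokes are independent.}
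Let $v\notin S$ be ordinary. We claim that $O_v\cup\{Y_v\}$ determines all edges. This set contains all red edges, unless $v=p^\circ$ with $p\in S$. In that case it misses only one red edge, the return arc $e=(p^\circ\to p)$. The other red edges lie in $O_p$ and have value $m-m_p$, so by~\eqref{eq:vertex} they determine $O_p$. The set $O_p\cup O_v$ contains every edge except $e$, hence all blue edges. This proves the claim.

By~\eqref{eq:vertex}, $f(Y_v\mid O_v)\ge m_v$, and $O_v$ contains all other spokes. The spokes of the messages are blue and have value $c(S)$. By the chain rule, the set of all spokes has value $m$. Thus $f(Y_J)=m(J)$ for every set $J$ of ordinary vertices, where $Y_J=\{Y_v:v\in J\}$ and $m(J)=\sum_{v\in J}m_v$.

\emph{An arc is determined by the spokes at its ends.}
For a set $W$ of ordinary vertices put $O_W=\bigcap_{v\in W}O_v$. If $v\notin W$ is ordinary, then $O_W\cup O_v$ contains all spokes and so has value $m$. Submodularity and~\eqref{eq:vertex} give $f(O_W)\le m-m(W)$ by induction. Given an arc $u\to v$, let $W$ consist of all ordinary vertices except $u$ and $v$. Then $O_W$ contains the arc, $Y_u$, and $Y_v$, and has value at most $m_u+m_v=f(\{Y_u,Y_v\})$.

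\emph{A spoke is determined by the arcs and the preceding spokes.}
Let $A_v$ be the set of arcs entering an ordinary vertex $v$, and let $J_v$ be the set of their tails. We claim that $f(A_v\mid Y_{J_v})=m_v$. For $v\in S$ this holds because all edges involved are red. For $v\notin S$, order the ordinary vertices topologically, with messages first and return arcs ignored. Let $J\supseteq J_v$ consist of the vertices before $v$. The spokes of the messages, together with the arcs entering $J\setminus S$, are blue and have total size $m(J)$. They are determined by $Y_J$, which has the same value, so they determine $Y_J$. The set $A_v$ is blue and disjoint from them. Hence $f(A_v\mid Y_J)=m_v$, which implies the claim.

Since $A_v$ is determined by $Y_{J_v}\cup\{Y_v\}$ and $f(Y_v)=m_v$, it follows that
\begin{equation}\label{eq:dependence}
f(Y_v\mid A_v\cup Y_{J_v})=0 .
\end{equation}

Let $A$ be the set of all arcs, and put $g(J)=f(Y_J\mid A)$ for $J\subseteq P$. Then $g$ is almost entropic and $g(p)\le c_p$. Applying~\eqref{eq:dependence} to $p^\circ$ and to $p$ gives $g(p\mid\In(p))=0$. By~\eqref{eq:dependence} and acyclicity, $A\cup Y_S$ determines all edges. Since $A=O_*$, inequality~\eqref{eq:vertex} gives $g(S)=m-f(O_*)\ge c(S)$. So $g$ is an entropic solution.
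\end{proof}

The four lemmas combine to give the reduction.

\begin{theorem}\label{th:reduction}
Let $\I$ be an instance, and let $G=G(\I)$ and $R$ be as above.
\begin{enumerate}
\item If $\I$ is asymptotically linearly solvable, then $\Ccat(G)=\Ckey(G)=\mincut(G)=R$.
\item If $\I$ has no entropic solution, then $\Ccat(G)\le\Ckey(G)<R$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, apply Lemma~\ref{lem:protocol} with the modified sizes $c'$. Each edge capacity is a linear form in the sizes, and is either identically zero or positive at $c$. So the capacities for $c'$ are at most $(1+O(\varepsilon))b$ times those for $c$, while the rate for $c'$ is at least $bR$. Hence $\Ccat(G)\ge R/(1+O(\varepsilon))$ for every $\varepsilon>0$. The second part follows from Lemmas~\ref{lem:classical} and~\ref{lem:decode}.
\end{proof}

\section{Undecidability of the Capacity}

It is convenient to let a variable be determined in several ways. A \emph{rule system} has a finite set $P_0$ of variables with positive integer sizes $c_p$, a positive integer target $s<c(P_0)$, and finitely many rules $J\to p$ with $J\subseteq P_0\setminus\{p\}$. Every variable is the right side of at least one rule.

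An \emph{entropic model} is an almost entropic $g$ with $g(p)\le c_p$, $g(P_0)\ge s$, and $g(p\mid J)=0$ for each rule. The system has \emph{approximate linear models} if the following holds for each $\varepsilon>0$. For some $b$ there is a subspace of $\bigoplus_p\F_2^{bc_p}$, of dimension at least $(s-\varepsilon)b$, on which the $p$-part is a linear function of the $J$-part for each rule.

The next lemma combines the index coding construction of~\cite{ESG} with the butterfly gadget of Dougherty and Zeger~\cite{DZ}.

\begin{lemma}\label{lem:rules}
From a rule system one can compute an instance $\I$ with these properties. If the system has approximate linear models, then $\I$ is asymptotically linearly solvable. If $\I$ has an entropic solution, then the system has an entropic model. The sizes in $\I$ are linear in $(c,s)$, and the rest of $\I$ does not depend on $(c,s)$.
\end{lemma}

\begin{proof}
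Make all of $P_0$ messages, and add a variable $\xi$ of size $c(P_0)-s$ with $\In(\xi)=P_0$. For each $p\in P_0$, with rules $J_1\to p,\dots,J_r\to p$, add the following variables of size $c_p$. There are $u_1,\dots,u_r$ with $\In(u_j)=J_j\cup\{\xi\}$; write $t_1=u_1$. For $2\le j\le r$ there are a message $z_j$ and non-messages $x_j,t_j$ with
\[
\In(x_j)=\{z_j,t_{j-1}\},\qquad\In(z_j)=\{x_j,u_j\},\qquad\In(t_j)=\{x_j,z_j\}.
\]
Finally let $\In(p)=\{t_r\}$.

Take an approximate linear model, and pass to a subspace if its dimension exceeds $sb$. Let $\xi$ be the syndrome of the messages $P_0$ with respect to it. This needs at most $\varepsilon b$ extra bits. For each rule $J_j\to p$, the difference between $p$ and a linear function of $J_j$ vanishes on the subspace, so it is a linear function of $\xi$. We can therefore take $u_j=t_j=p$ and $x_j=z_j+p$.

Conversely, let $g$ be an entropic solution. The messages are independent and have full value, and $t_r$ determines $p$. Suppose that $t_j$ determines $p$, where $j\ge2$. The variables $p,u_j,t_{j-1}$ are determined by messages other than $z_j$, so they are jointly independent of $z_j$. The pair $\{z_j,t_{j-1}\}$ determines $p$, hence $t_{j-1}$ alone does. The pair $\{x_j,u_j\}$ determines $\{z_j,p\}$, which has value $2c_p$. So $g(u_j)=c_p$, and $\{z_j,p\}$ determines $u_j$. By independence $p$ determines $u_j$, and since their values are equal, $u_j$ determines $p$.

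By downward induction every $u_j$ determines $p$, and hence so does $J_j\cup\{\xi\}$. Also $g(P_0\mid\xi)\ge c(P_0)-c_\xi=s$. So $g(\,\cdot\mid\xi)$ is an entropic model.
\end{proof}

Fix a finitely presented solvable group $\Lambda$ with undecidable word problem; such a group was constructed by Kharlampovich~\cite{Kh}. Solvable groups are amenable and hence sofic~\cite{Pes}. That is, every finite part of $\Lambda$ can be mapped to permutations of a finite set so that products are respected on all but an arbitrarily small fraction of the points, and nontrivial elements move all but an arbitrarily small fraction. The idea of encoding a sofic group in dependencies of the following kind is from~\cite{KY,Y}.

\begin{lemma}\label{lem:word}
From a word $\omega$ in the generators of $\Lambda$ one can compute a rule system that has approximate linear models if $\omega\ne1$, and has no entropic model if $\omega=1$.
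\end{lemma}

\begin{proof}
Add to the presentation a generator equal to $\omega$, and triangulate the presentation complex. This gives a finite connected simplicial $2$-complex $\Delta$ with fundamental group $\Lambda$, and a simple cycle $\gamma$ representing $\omega$. Let $V$ be its vertex set, and let $v_0$ be a vertex of $\gamma$.

Take variables $y_v$ for the vertices and $a_e$ for the edges, all of size two, and one variable $\beta$ of size one. Write $a_\gamma$ for the set of edge variables on $\gamma$. The target is $s=2|V|$, and the rules are these.
\begin{enumerate}
\item For each edge $e=\{u,v\}$, any two of $y_u,y_v,a_e$ determine the third.
\item For each triangle, any two of its edge variables determine the third.
\item $\{y_{v_0}\}\to\beta$, and $a_\gamma\cup\{\beta\}\to y_{v_0}$.
\end{enumerate}

Suppose $\omega\ne1$. Label the oriented edges by elements of $\Lambda$ so that the product is trivial around each triangle and nontrivial around $\gamma$. By soficity there are permutation matrices $\pi_{uv}=\pi_{vu}^{-1}$, of some even size $2b$, with the following property. Their product around each triangle moves at most an $\varepsilon$ fraction of the points, and their product around $\gamma$ moves at least a $1-\varepsilon$ fraction.

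Let $y_v\in\F_2^{2b}$ be free, and put $a_e=y_u+\pi_{uv}y_v$ for a chosen orientation of each edge. The first rules hold. By telescoping, the edge variables along a cycle starting at $v$, with product $\pi$, combine with invertible coefficients to give $(I+\pi)y_v$. The rank of $I+\pi$ lies between half the number of moved points and that number. So imposing $(I+\pi)y_v=0$ at one vertex of each triangle costs $O(\varepsilon b)$ dimensions and makes the second rules hold. The variables $a_\gamma$ reveal at least $(1-\varepsilon)b$ independent linear forms in $y_{v_0}$, so at most $(1+\varepsilon)b$ further forms determine $y_{v_0}$. Put up to $b$ of them into $\beta$, and require the remaining ones, at most $\varepsilon b$, to vanish. All rules now hold on a space of dimension at least $(s-O(\varepsilon))b$.

Suppose next that $\omega=1$ and that $g$ is an entropic model. The vertex variables determine everything, so they are independent and have value two each. The third rules give
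\begin{equation}\label{eq:cycle}
g(y_{v_0}\mid a_\gamma)\le1 .
\end{equation}
Drop $\beta$. Fix $v\in V$, let $B$ consist of $y_v$ and the variables of the edges at $v$, and copy $B$ over all other variables. Those other variables are determined by the vertex variables among them, so all vertex variables, including the new one, are still independent. Repeat this operation, each time copying all existing copies of one vertex together with their edges. We obtain a polymatroid with any desired number of copies of each vertex, and with an edge variable between any two copies of adjacent vertices. Its vertex variables are independent. Every choice of one copy of each vertex gives a restriction isomorphic to $g$.

By van Kampen's lemma (see~\cite{MW}), there is a finite, connected, simply connected planar $2$-complex $\D$ with a combinatorial map to $\Delta$ that sends its boundary path to $\gamma$. Assign to the vertices of $\D$ distinct copies of their images, and to its edges the corresponding edge variables. The first two kinds of rules hold throughout $\D$. Since $\gamma$ is simple, the boundary uses one copy of each vertex of $\gamma$, so it satisfies~\eqref{eq:cycle}.

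Let $\D$ have $n_0$ vertices. Repeatedly remove a triangle together with one of its edges on the outer boundary, until a spanning tree remains. By the second rules, the variables of this tree determine all edge variables of $\D$. These therefore have joint value at most $2(n_0-1)$. By the first rules, together with any one vertex variable they determine all vertex variables of $\D$, which have value $2n_0$. So each vertex variable has conditional value two given all edge variables of $\D$. This contradicts~\eqref{eq:cycle}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:undecidable}
No algorithm decides, for a quantum network $G$ with three users and any finite number of relays, whether $\Ccat(G)=\mincut(G)$. No algorithm decides whether $\Ccat(G)$ is at least a given integer. Both statements also hold for $\Ckey$.
\end{theorem}

\begin{proof}
Given a word $\omega$, apply Lemmas~\ref{lem:word} and~\ref{lem:rules}, and construct $G$ and $R$. By Theorem~\ref{th:reduction}, both capacities and the minimum cut equal $R$ if $\omega\ne1$, and both capacities are less than $R$ if $\omega=1$. This settles the threshold problem. Moreover, $\omega\ne1$ if and only if $\mincut(G)=R$ and the capacity equals $\mincut(G)$. The first of these two conditions is decidable, so the second is not.
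\end{proof}

The theorem remains true for simple graphs with unit capacities, since an edge of capacity $c$ can be replaced by $c$ paths of length two. It holds for any fixed number of users greater than three: join each extra user to user $1$ with capacity $R$.

It follows that no algorithm with exact rational output gives the capacity of all three-user networks. In particular, the classical network coding rate is not always tight. Neither is the partition bound obtained from~\cite{Sun,IRT} by grouping relays with users. The next two corollaries go further.

\begin{corollary}
There is a three-user network with $\Ccat(G)=\mincut(G)$ on which no protocol with finitely many uses produces perfect cat states at this rate.
\end{corollary}

\begin{proof}
Given bounds on the numbers of uses, rounds, and outcomes, and on the dimensions, the existence of a perfect protocol of rate $R$ is a first-order statement about real numbers. It is decidable by Tarski's theorem. So we can enumerate the words $\omega$ whose networks have such a protocol, and all of them satisfy $\omega\ne1$. The words with $\omega=1$ can also be enumerated. Since the word problem is undecidable, some word lies in neither list. Its network is as required.
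\end{proof}

The last corollary uses one further result~\cite[Section~9]{Ineq}. There is an integer $n$ with the following property. Let $\mathcal V$ be any set of almost entropic polymatroids on $[n]=\{1,\dots,n\}$ that contains the rank functions of all $n$-tuples of finite-dimensional subspaces over $\F_2$. Then the homogeneous integer linear inequalities valid on $\mathcal V$ are not computably enumerable.

\begin{corollary}
There is one graph with three users on which neither $\Ccat$ nor $\Ckey$, as a function of positive rational edge capacities, agrees with a semialgebraic function defined over $\mathbb Q$.
\end{corollary}

\begin{proof}
Take $n$ as above. For a vector $\nu=(\nu_J)$ indexed by the nonempty $J\subseteq[n]$, form a rule system with target $\nu_{[n]}$. It has variables $y_J$ of size $\nu_J$, and for $J\ne[n]$ variables $y'_J$ of size $\nu_{[n]}-\nu_J$. For $|J|\ge2$, the rules say that $y_J$ and $\{y_{\{j\}}:j\in J\}$ determine each other. The remaining rules are $\{y_{[n]}\}\to y'_J$ and $\{y_J,y'_J\}\to y_{[n]}$. Call $\nu$ admissible if all sizes are positive.

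Let $\nu$ be admissible and integral. An entropic model must have $g(y_J)=\nu_J$ for all $J$, so its existence makes $\nu$ almost entropic. If $\nu$ is a binary rank function, then there is an exact linear model. Lemma~\ref{lem:rules} and our construction give one graph, whose edge capacities and target $R$ are linear in $\nu$.

Suppose that a semialgebraic function over $\mathbb Q$ gives one of the two capacities of this graph. Let $\mathcal W$ be the set of admissible real $\nu$ at which it equals $R$, and let $\mathcal V$ be the closure of the interior of $\mathcal W$. By Theorem~\ref{th:reduction} and homogeneity, the rational points of $\mathcal W$ are almost entropic. Hence so are all points of $\mathcal V$.

For nonempty $J\subseteq[n]$, let $r_J$ be the binary rank function that is one on the sets meeting $J$ and zero elsewhere. These functions form a basis. If $\nu$ is a binary rank function, then $\mathcal W$ contains every rational point of the open set $\{\nu+\sum_J\varepsilon_Jr_J:\text{all }\varepsilon_J>0\}$. Being semialgebraic, $\mathcal W$ contains a dense open subset of this set. So $\nu\in\mathcal V$. But $\mathcal V$ is semialgebraic over $\mathbb Q$, so validity on $\mathcal V$ is decidable by Tarski's theorem. This contradicts the quoted result.
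\end{proof}

On this graph, then, no fixed linear or semidefinite program with rational coefficients, taking the edge capacities as parameters, has the capacity as its value.

\section{Example: The Butterfly Graph}

In the two-pair butterfly problem there are two messages $a_1,a_2$ and one coded symbol $z$, if edges that only forward a symbol are suppressed. All sizes are one, and each of the three variables has the other two as inputs. The familiar solution is $z=a_1+a_2$ over $\F_2$.

The graph $\Gamma$ has six ordinary vertices, nine arcs, and six spokes. Here $m_p=1$ and $m_{p^\circ}=2$, so $m=9$. Six edges are red: the two return arcs and the spokes of $z,z^\circ,a_1^\circ,a_2^\circ$. The other nine edges are blue. So there are $21$ markers, and $29$ relays in all. The relay $o$ is joined to each $p$ with capacity two, to each $p^\circ$ with capacity one, and to the hub with capacity five. The target rate is $R=36$.

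In Lemma~\ref{lem:protocol} take $\lambda_e=1$ on every arc. The matrix on the spoke of $p$ is $1+1+1=1$. The matrix on the spoke of $p^\circ$ is
\[
\begin{pmatrix}1&0\\0&1\end{pmatrix}+\begin{pmatrix}1\\1\end{pmatrix}\begin{pmatrix}1&1\end{pmatrix}=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Both are invertible, so no field extension is needed. At $p$, the commuting operators are generated by $X^{\otimes4}$ and $Z^{\otimes4}$. This relay therefore encodes the two qubits it receives into four and passes them to its markers. One use of the network gives each user $36$ qubits, and local unitaries turn these into $36$ perfect cat states.

If the two messages have size two while $z$ keeps size one, then there is no entropic solution, because $\{z,a_2\}$ cannot determine $a_1$. In this case $R=60$, and Theorem~\ref{th:reduction} shows that no quantum protocol approaches this rate.

\section{Conclusions}

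Classical network coding supplies protocols for distributing cat states, but the classical capacity theorem has no effective exact counterpart for quantum networks with relays. With three users, deciding whether the minimum cut is achievable is already impossible, both for cat states and for conference keys. The cause is that relays can work in the Bell basis. This lets a single multi-cast task express the constraints of an arbitrary classical $k$-pair instance.

Two questions remain open. The first is whether the capacity can be approximated algorithmically to any prescribed accuracy. The second is whether every instance with an entropic solution reaches the target rate, which would make Theorem~\ref{th:reduction} an equivalence.

\end{document}
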